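# On the Gap Between Local and Global Minima of Sparse Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer sparse linear network is known to have no bad local minimum if its output is scalar, or if its filters are disjoint and see exactly orthogonal data. We attach to every mask and input matrix a number $\lambda\in[0,1]$, equal to $1$ in both cases, and prove the following for the squared loss. 1) Every local minimum achieves at least $\lambda^2$ times the optimal loss reduction. Its loss is at most $(2\lambda-1)^{-2}$ times the optimum if $\lambda>1/2$, and it is global if the target is realizable and $\lambda\ge1/2$. Widening the network by a factor $\omega$ improves $\lambda$ to $\min\{1,\lambda\sqrt\omega\}$. 2) All these constants are optimal. 3) The guarantees extend to any depth when the later layers are dense and wide enough. We find the exact width required, which corrects an earlier claim.

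## 1 Introduction

Pruning fixes most weights of a network at zero and leaves the rest to local search. Experiments suggest that this search can stall at poor solutions (Evci et al., 2019). Linear networks isolate the role of the mask, because without a mask their local minima are global (Baldi & Hornik, 1989; Kawaguchi, 2016).

Anonymous (2020) proved that a two-layer sparse linear network keeps this property in two cases: scalar output, and disjoint first-layer filters with orthogonal data and a dense second layer. Outside these cases that work found bad local minima, and it asked how far they can be from the global minimum. The question matters because data drawn from a continuous distribution are almost never exactly orthogonal. Our contributions are as follows.

- We bound the gap for every two-layer mask in terms of one number $\lambda$ (Theorem 1). Both results above are instances of $\lambda=1$. A second bound covers arbitrarily overlapping filters, for which $\lambda$ can vanish (Theorem 2).
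- We show that Theorem 1 is exact: every pair of losses strictly allowed by our inequalities occurs (Theorem 3). Without widening, two outputs suffice. We also prove the converse of the orthogonal-data theorem for each fixed input matrix (Theorem 4).
- For deep networks with $d_1$ first-layer neurons and $d_y$ outputs, we show that the critical width of the later layers is $d_1+d_y-2$ (Theorems 5 and 6). In particular, the width $\min\{d_1,d_y\}$ in Theorem 7 of Anonymous (2020) is not sufficient.

Section 2 proves the guarantees for shallow networks, Section 3 constructs bad local minima, and Section 4 treats depth. The longer proofs are in the appendices.

### 1.1 Related Work

**Linear networks.** Laurent & von Brecht (2018) treat dense networks with convex losses. Nouiehed & Razaviyayn (2018) and Trager et al. (2020) relate local minima in weight space and in function space. Section 4 borrows their use of local openness and of perturbations that preserve the product.

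**Sparse networks.** Lin et al. (2022) exclude spurious valleys under scalar output, orthogonality, or full overparameterization of each filter. Le et al. (2023) exclude bad local minima for $X=I$ when the supports of the rank-one terms are identical or disjoint. This is another case of $\lambda=1$, and our grouping of neurons follows theirs. To our knowledge, no earlier work determines the gap once such exact conditions fail.

**Low-rank recovery.** For a single low-rank matrix, guarantees are known under two-sided restricted isometry or condition number bounds (Ge et al., 2017; Ha et al., 2020). Zhang et al. (2019) and Zhang (2021) obtain sharp thresholds, the latter with a square-root gain from overparameterization. From them we take the idea of fixing the bad point first and then solving for the data. Our Lemma 2 is essentially the hard-thresholding bound of Liu & Barber (2020), and a smallest eigenvalue plays a similar role in greedy regression (Das & Kempe, 2011). Our setting has many rank constraints and only a one-sided bound, and our examples must use the same input matrix for all outputs.

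## 2 Local Minima of Shallow Sparse Linear Networks

### 2.1 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma_i$ for the $i$-th largest singular value (zero beyond the rank), and $\mathbf e_i$ for coordinate vectors. The data are $X\in\mathbb R^{n\times d_x}$ and $Y\in\mathbb R^{n\times d_y}$. When $X$ has full column rank, $\kappa$ is the condition number of $X^TX$. The loss is

$$L(W,A)=\tfrac12\|Y-XWA\|^2,$$

where prescribed entries of $W$ and $A$ are held at zero. Put $\hat Y=XWA$, $R=Y-\hat Y$ and $L_0=\frac12\|Y\|^2$.

Group together the hidden neurons that have the same connections. Group $c$ has $r_c$ neurons, which read the inputs $I_c$ (its *filter*) and write to the outputs $J_c$. Let $U_c$ be the span of the columns of $X$ indexed by $I_c$. Let $E_c$ be the space of $n\times d_y$ matrices whose columns lie in $U_c$ and vanish outside $J_c$. Then $\hat Y=\sum_cM_c$, where $M_c$ ranges over the matrices in $E_c$ of rank at most $r_c$. Call the group *narrow* if $r_c<\min\{\dim U_c,|J_c|\}$.

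**Definition 1** *The number $\lambda$ is the largest element of $[0,1]$ such that*

$$\Big\|\sum_c\Delta_c\Big\|^2\ge\lambda\sum_{c\text{ narrow}}\|\Delta_c\|^2\qquad\text{for all }\Delta_c\in E_c.\tag{1}$$

If $d_y=1$, no group is narrow and $\lambda=1$. If the $U_c$ are pairwise orthogonal, again $\lambda=1$. If the second layer is dense and all groups are narrow, $\lambda$ is the smallest eigenvalue of the Gram matrix of the data after each filter has been orthonormalized. If $X$ has full column rank and the rectangles $I_c\times J_c$ are disjoint, then $\lambda\ge1/\kappa$.

We need two facts about a single group. The first is classical.

**Lemma 1** *At a local minimum, the orthogonal projection $G_c$ of $R$ onto $E_c$ satisfies*

$$M_c^TG_c=0,\qquad G_cM_c^T=0,\qquad \sigma_1(G_c)\le\sigma_{r_c}(M_c).\tag{2}$$

*Hence $\langle R,\hat Y\rangle=0$. If $G_c\ne0$, then $M_c$ has rank $r_c$ and the group is narrow.*

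Proof: Drop the index $c$ and write $M=PQ^T$. The $r$ columns of $P$ can be perturbed freely in $U$, and those of $Q$ in $\mathbb R^J$. Stationarity gives $GQ=0$ and $P^TG=0$.

Suppose $s=\sigma_1(G)>0$, with unit singular vectors $\mathbf u,\mathbf v$. The second-order condition in the direction $(\mathbf u\xi^T,\mathbf v\zeta^T)$ is

$$\|Q\xi\|^2+\|P\zeta\|^2\ge2s\,\xi^T\zeta .$$

If $P\zeta=0$ with $\zeta\neq0$, this fails for $\xi=\epsilon\zeta$ with small $\epsilon>0$. So $P$, and likewise $Q$, has rank $r$. Let $\mathbf x,\mathbf z$ be unit singular vectors of $M$ for $\sigma=\sigma_r(M)>0$. Taking $\xi=P^T\mathbf x$ and $\zeta=Q^T\mathbf z$ gives $2\sigma^2\ge2s\sigma$. Finally, $M+G\in E$ has rank greater than $r$, so the group is narrow. □

**Lemma 2** *Let $M,G,r$ satisfy (2), let $\omega\ge1$, and let $Z$ have rank $q\le r/\omega$. Then $2\sqrt\omega\,|\langle G,Z\rangle|\le\|Z-M\|^2$.*

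Proof: We may assume $s=\sigma_1(G)>0$. Put $N=M\pm\sqrt\omega\,G$. By the theorem of Eckart & Young (1936),

$$\|Z-M\|^2\mp2\sqrt\omega\langle G,Z\rangle=\|M\|^2+\|Z\|^2-2\langle N,Z\rangle\ge\|M\|^2-\sum_{i\le q}\sigma_i(N)^2 .$$

The nonzero singular values of $N$ are those of $M$ together with those of $\sqrt\omega\,G$. If $j$ of the largest $q$ come from $\sqrt\omega\,G$, the right side is at least $(r-q+j-j\omega)s^2$. This is affine in $j$, and nonnegative at $j=0$ and $j=q$. □

### 2.2 General Case

Fix $\omega\ge1$. A *reference network* is obtained by deleting hidden neurons so that each narrow group keeps at most $r_c/\omega$ of them. Let $L^*$ be the infimum of its loss, and put

$$\nu=\min\{1,\lambda\sqrt\omega\}.$$

In the basic case $\omega=1$ we delete nothing. Then $\nu=\lambda$, and $L^*$ is the optimal loss of the network itself.

**Theorem 1** *Take any two-layer mask, any data, and any local minimum, with prediction $\hat Y$ and loss $L$. No prediction of the reference network is closer than $\hat Y$ to the target $\nu Y+(1-\nu)\hat Y$. Moreover:*

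*(a) $L_0-L\ge\nu^2(L_0-L^*)$.*

*(b) If $\nu>1/2$, then $L\le L^*/(2\nu-1)^2$.*

*(c) If $\nu\ge1/2$ and the reference network can fit $Y$ exactly, then $L=0$.*

Proof: Let $Z=\sum_cZ_c$ be a prediction of the reference network, and put $\Delta_c=Z_c-M_c$. Lemmas 1 and 2 and inequality (1) give

$$2\nu|\langle R,Z\rangle|\le\lambda\sum_{c\text{ narrow}}2\sqrt\omega\,|\langle G_c,Z_c\rangle|\le\lambda\sum_{c\text{ narrow}}\|\Delta_c\|^2\le\|Z-\hat Y\|^2.\tag{3}$$

Since $\langle R,\hat Y\rangle=0$, expanding the square yields the first claim:

$$\|\hat Y+\nu R-Z\|\ge\nu\|R\|.\tag{4}$$

(a) Apply (3) to $tZ$ for all real $t$. Optimizing the sign and size of $t$ gives

$$\nu|\langle R,Z\rangle|+|\langle\hat Y,Z\rangle|\le\|\hat Y\|\,\|Z\|.$$

So $\nu|\langle Y,Z\rangle|\le\|\hat Y\|\|Z\|$. For $Z\ne0$ it follows that

$$\nu^2\Big(L_0-\tfrac12\|Y-Z\|^2\Big)\le\frac{\nu^2\langle Y,Z\rangle^2}{2\|Z\|^2}\le\tfrac12\|\hat Y\|^2=L_0-L.$$

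(b) By (4) and the triangle inequality, $\|Y-Z\|\ge\nu\|R\|-(1-\nu)\|R\|$.

(c) Take $Z=Y$. The two ends of (3) are $2\nu\|R\|^2$ and $\|R\|^2$, so equality holds throughout. The difference of the two sides of (1) is a positive semidefinite quadratic form. It vanishes at $(\Delta_c)$, so its gradient vanishes there. This says that $G_c=\lambda\Delta_c$ for narrow $c$.

If some $G_c$ were nonzero, then $Z_c=M_c+G_c/\lambda$ would have rank greater than $r_c$ by Lemma 1. Hence all $G_c$ vanish, and $\|R\|^2=\sum_c\langle G_c,\Delta_c\rangle=0$. □

For $\lambda=\omega=1$, every local minimum is global. This recovers Theorems 1 and 2 of Anonymous (2020). The proof applies equally to every second-order stationary point.

**Width replaces orthogonality.** Let $\lambda>0$, and multiply every group size by an integer $\omega$, which cannot decrease $\lambda$. If $\omega\ge\lambda^{-2}$, then for every target, every local minimum of the wider network is at least as good as the optimum of the original one. For targets that the original network can fit, $\omega\ge(2\lambda)^{-2}$ suffices.

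**Random data.** Let the filters be disjoint and let $X$ have independent standard Gaussian entries. With probability at least $1-2e^{-d_x/2}$, its singular values lie within $2\sqrt{d_x}$ of $\sqrt n$ (Davidson & Szarek, 2001). For $n\ge136\,d_x$ we then have $\lambda\ge1/\kappa>1/2$. So no realizable target has a bad local minimum. For all targets simultaneously, every local minimum is within a factor $1+O(\sqrt{d_x/n})$ of the optimum.

### 2.3 Overlapping Case with Dense Second Layer

Overlapping filters can make $\lambda=0$. A dense second layer still gives a guarantee, because it lets all neurons move together.

**Theorem 2** *Let $X$ have full column rank, let the second layer be dense, and let every input feed at least $h\ge1$ hidden neurons. Let $L_{\rm ls}$ be the loss of unconstrained least squares. Every local minimum satisfies*

$$L-L_{\rm ls}\le\frac\kappa h\Big(d_y-\frac1{d_y}\Big)(L_0-L).$$

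Proof: Projecting $Y$ onto the column space of $X$ shifts all losses equally, so assume $L_{\rm ls}=0$. Write $R=\sum_j\mathbf x_j\mathbf c_j^T$, where the $\mathbf x_j$ are the columns of $X$, and put $\mathbf g_j=R^T\mathbf x_j$. Input $j$ feeds $h_j\ge h$ neurons. Let $P_j$ be the orthogonal projection onto the span of their output weight vectors $\mathbf a_i$. Stationarity gives $P_j\mathbf g_j=0$.

If $\mathbf g_j\ne0$, then $P_j$ has rank $h_j$. Indeed, suppose $\sum_iz_i\mathbf a_i=0$ over these neurons. Adding $\epsilon z_i$ to each $w_{ji}$ preserves $\hat Y$, so for small $\epsilon$ it gives another local minimum. Stationarity in $\mathbf a_i$ at both points forces $z_i\mathbf g_j=0$.

For $K\in\mathbb R^{d_y\times d_y}$ define

$$F(K)=\sum_{j:\,\mathbf g_j\ne0}\mathbf x_j(P_jK\tilde{\mathbf c}_j)^T,\qquad\tilde{\mathbf c}_j=(I-P_j)\mathbf c_j/h_j .$$

This has the form $X\dot WA$, where $\dot W$ respects the mask. The second-order condition in the direction $(t\dot W,AK)$ is

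$$\|\hat YK+tF(K)\|^2\ge2t\langle R,F(K)K\rangle.\tag{5}$$

Summing over the basis $K=\mathbf e_a\mathbf e_b^T$, we find

$$\sum\|\hat YK\|^2=d_y\|\hat Y\|^2,\qquad\sum\langle\hat YK,F(K)\rangle=\sum_{j:\,\mathbf g_j\ne0}\mathbf x_j^T\hat YP_j\tilde{\mathbf c}_j=0,$$

$$\sum\|F(K)\|^2\le\sigma_1(X)^2\sum_jh_j\|\tilde{\mathbf c}_j\|^2\le\frac\kappa h\|R\|^2,\qquad\sum\langle R,F(K)K\rangle=\sum_j\mathbf c_j^T\mathbf g_j=\|R\|^2.$$

These sums are traces of quadratic forms, so they are the same in every orthonormal basis. Choose a basis containing $I/\sqrt{d_y}$, at which $F=0$, and sum (5) over its other elements. This gives

$$(d_y-1/d_y)\|\hat Y\|^2\ge(2t-t^2\kappa/h)\|R\|^2.$$

Take $t=h/\kappa$ and use $\|\hat Y\|^2=2(L_0-L)$. □

Thus every local minimum achieves at least the fraction $h/(h+\kappa d_y)$ of the least-squares loss reduction, and all of it when $d_y=1$. For $\kappa=1$ and $h\le d_y$ this fraction is optimal up to a factor of two: with $X=Y=I$, a dense network of width $h$ achieves only $h/d_y$.

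## 3 Worst Local Minima with Sparse First Layer

### 3.1 The Exact Gap

In Theorem 1, suppose that $\nu>0$ and $L^*<L$. Write $L=L_0\sin^2\alpha$ and $L^*=L_0\sin^2\beta$ with $0\le\beta<\alpha\le\pi/2$. Then

$$\cos\alpha\ge\nu\cos\beta,\qquad\nu\tan\alpha\le\tan\frac{\alpha+\beta}2.\tag{6}$$

The first inequality is part (a), and it implies $\alpha<\pi/2$. For the second, put $\psi=\arctan(\nu\tan\alpha)$. The matrix $\hat Y+\nu R$ makes the angle $\psi$ with $\hat Y$ and the angle $\alpha-\psi$ with $Y$. By (4), every line of reference predictions makes an angle at least $\psi$ with it. Hence $\beta\ge2\psi-\alpha$, as required.

There is no further restriction.

**Theorem 3** *Let $r\ge q\ge1$ and $d_y\ge r+q$ be integers, and let $\lambda_0>0$ satisfy $\nu:=\lambda_0\sqrt{r/q}<1$. Suppose $0\le\beta<\alpha<\pi/2$ satisfy both inequalities in (6) strictly. Then there are a network with disjoint filters, $r$ neurons per filter and a dense second layer, and data with $\lambda\ge\lambda_0$ and $L_0>0$, such that:*

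- *some local minimum has loss $L_0\sin^2\alpha$;*
- *the sub-network with $q$ neurons per filter attains the loss $L_0\sin^2\beta$.*

The proof is in Appendix A. Each part of Theorem 1 is therefore optimal:

- For (a), take $\beta=\pi/2-\alpha$ and let $\tan\alpha$ increase to $1/\nu$.
- For (b), take $\beta=\theta\alpha$ with $2\nu-1<\theta<1$ and let $\alpha\to0$. The ratio of the losses tends to $\theta^{-2}$.
- For (c), if $\nu<1/2$, take $\beta=0$ and $\alpha$ small.

When $r=q=1$, two outputs suffice. So realizable targets are free of bad local minima for $\lambda\ge1/2$, and no smaller threshold works for any $d_y\geq2$.

### 3.2 Orthogonality Is Necessary

Theorem 3 chooses the input matrix. We now fix it, in the setting of the orthogonal-data theorem.

**Assumption 1** *The matrix $X$ has full column rank and $d_y\ge2$. The first hidden layer has $d_1\ge2$ neurons with disjoint filters, each of size at least two. All later layers are dense.*

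**Theorem 4** *Under Assumption 1, a two-layer network has no bad local minimum for any $Y$ if and only if the spaces $U_c$ are pairwise orthogonal.*

Proof: Sufficiency follows from Theorem 1. For necessity, suppose $U_1$ is not orthogonal to $U'=\bigoplus_{c\ge2}U_c$, and let $P$ be the orthogonal projection onto $U'$. The map $I-P$ is injective on $U_1$. Choose $\mathbf u,\mathbf u'\in U_1$ such that $P\mathbf u\ne0$ and the vectors $(I-P)\mathbf u,(I-P)\mathbf u'$ are orthonormal.

Put $Z=\mathbf u\mathbf e_1^T+\mathbf u'\mathbf e_2^T$ and write $PZ=\sum_{c\ge2}C_c$ with $C_c\in E_c$. Renumber so that $C_2\ne0$. If $C_2$ has rank two, let $\mathbf z$ be its second column. Otherwise, rotate the pair $(\mathbf u,\mathbf u')$ so that this column vanishes, and let $\mathbf z\in U_2$ be independent of the first column.

For $Y=(I-P)Z+\mathbf z\mathbf e_1^T$ we have

$$2L=\|(I-P)(Z-M_1)\|^2+\Big\|\mathbf z\mathbf e_1^T-PM_1-\sum_{c\ge2}M_c\Big\|^2\ge1.$$

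Equality holds exactly when, for a unit vector $\mathbf v\in\operatorname{span}(\mathbf e_1,\mathbf e_2)$,

$$M_1=Z\mathbf v\mathbf v^T,\qquad M_2=\mathbf z\mathbf e_1^T-C_2\mathbf v\mathbf v^T,\qquad M_c=-C_c\mathbf v\mathbf v^T\quad(c\ge3).$$

This $M_2$ has rank at most one if and only if $\mathbf v=\pm\mathbf e_1$ or $C_2\mathbf v\in\mathbb R\mathbf z$. The latter means $\mathbf v=\pm\mathbf e_2$. So the set $\mathcal M$ of predictions has exactly two points nearest to $Y$, say $\hat Y_1$ and $\hat Y_2$.

The set $\mathcal M$ is closed because the sum of the $E_c$ is direct. Take a closed ball around $\hat Y_2$ that excludes $\hat Y_1$. On the compact part of $\mathcal M$ in its boundary, the loss is strictly larger than at $\hat Y_2$. This persists when $Y$ is moved slightly towards $\hat Y_1$, so the ball then contains a local minimizer on $\mathcal M$. After the move, $\hat Y_1$ is the only nearest point. By continuity, any weights realizing the minimizer in the ball form a bad local minimum. □

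Anonymous (2020) suggested from experiments that $d$ hidden neurons give at most $d$ local minima. This is false. For even $d$, place $d/2$ copies of a two-neuron example from Theorem 4 on disjoint inputs and samples, and scale the $j$-th target by $2^{j/2}$. The loss separates and has at least $2^{d/2}$ distinct local minimum values. Here $\lambda$ can be arbitrarily close to $1$.

## 4 Local Minima of Deep Sparse Linear Networks

Now let $\hat Y=XW^{(1)}\cdots W^{(\ell)}$ with $\ell\ge3$, $W^{(i)}\in\mathbb R^{d_{i-1}\times d_i}$, $d_0=d_x$ and $d_\ell=d_y$. The first layer has an arbitrary mask and the others are dense. Put

$$A=W^{(2)}\cdots W^{(\ell)},\qquad k=\min\{d_2,\dots,d_{\ell-1}\}\geq 1.$$

The proofs for this section are in Appendix B.

**Theorem 5** *If $k\ge d_1+d_y-2$, then at every local minimum of the deep network, $(W^{(1)},A)$ is a local minimum of the two-layer network. Hence Theorems 1 and 2 hold at every depth.*

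The two networks have the same predictions, and every factorization of a two-layer local minimum is a deep local minimum. So the constants of Theorem 1 remain optimal. The width is optimal too.

**Theorem 6** *Under Assumption 1, the deep network has no bad local minimum for any $Y$ if and only if the spaces $U_c$ are pairwise orthogonal and $k\ge d_1+d_y-2$.*

Theorem 7 of Anonymous (2020) asserts that $k\ge\min\{d_1,d_y\}$ suffices for orthogonal data when $X$ and $Y$ have full column rank. Case 3 of Appendix B.2 with $d_1=3$ and $k=d_y=2$ meets these hypotheses and has a bad local minimum. The obstruction is that every matrix $A$ can be factorized, but a nearby matrix need not have a nearby factorization.

## 5 Discussion

Under Assumption 1, any departure from orthogonality creates bad local minima for some target. Their quality nevertheless degrades continuously, at the exact rate given by (6). For realizable targets they do not appear until $\lambda$ falls below $1/2$.

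Three questions remain open. Our extremal examples use many filters, so a fixed number of filters may allow better constants. We have not shown that the dependence on $\kappa$ in Theorem 2 is optimal. Finally, our deep results require dense later layers.

## References

Anonymous. On the landscape of sparse linear networks. Manuscript under double-blind review, 2020.

P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.

A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1(3):211–218, 1936.

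U. Evci, F. Pedregosa, A. Gomez, and E. Elsen. The difficulty of training sparse neural networks. arXiv:1906.10732, 2019.

R. Ge, C. Jin, and Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*, 2017.

W. Ha, H. Liu, and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM Journal on Optimization*, 2020.

K. Kawaguchi. Deep learning without poor local minima. *NeurIPS*, 2016.

T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. *ICML*, 2018.

Q.-T. Le, E. Riccietti, and R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM Journal on Matrix Analysis and Applications*, 2023.

D. Lin, R. Sun, and Z. Zhang. On the landscape of one-hidden-layer sparse networks and beyond. *Artificial Intelligence*, 2022.

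H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 2020.

M. Nouiehed and M. Razaviyayn. Learning deep models: Critical points and local openness. arXiv:1803.02968, 2018.

M. Trager, K. Kohn, and J. Bruna. Pure and spurious critical points: A geometric study of linear networks. *ICLR*, 2020.

R. Y. Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790, 2021.

R. Y. Zhang, S. Sojoudi, and J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *JMLR*, 2019.

## A Missing Proofs for Section 3

**Lemma 3** *Let $r,q,d_y,\lambda_0,\nu$ be as in Theorem 3. Let $\alpha\in(0,\pi/2)$ and $\phi\in[\alpha,\pi/2]$ satisfy $\nu\tan\alpha<\tan(\phi/2)$. Then there are a network of the type in Theorem 3 and data with $\lambda\ge\lambda_0$, such that the prediction of some local minimum makes the angle $\alpha$ with $Y$, and some prediction of the sub-network makes the angle $\phi-\alpha$ with $Y$.*

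Proof: We choose the two solutions, build a Gram matrix around them, and then replicate the filters to normalize its diagonal blocks.

*Step 1: the two solutions.* Put $m=d_y$. By hypothesis, we can choose $0<g<\sqrt{q/r}$ and $\theta\in(0,\pi/2)$ such that

$$\gamma:=g\,(1-q^{-1}\sin^2\theta)\quad\text{satisfies}\quad\gamma\tan(\phi/2)>\lambda_0\tan\alpha.\tag{7}$$

Define two matrices with orthonormal columns in $\mathbb R^m$:

$$V=[\mathbf e_1,\dots,\mathbf e_r],\qquad V'=[\cos\theta\,\mathbf e_{r+1}+\sin\theta\,\mathbf e_1,\ \mathbf e_{r+2},\dots,\mathbf e_{r+q}].$$

Let $\mathcal G$ be the group of signed $m\times m$ permutation matrices. Take one filter with $r+q$ inputs for each $\Pi\in\mathcal G$, and set

$$B_\Pi=\frac1{\sqrt r}\begin{pmatrix}V^T\\0\end{pmatrix}\Pi,\qquad B'_\Pi=\frac1{\sqrt q}\begin{pmatrix}0\\V'^T\end{pmatrix}\Pi,\qquad G_\Pi=\frac g{\sqrt q}\begin{pmatrix}0\\V'^T(I-VV^T)\end{pmatrix}\Pi.$$

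The blocks $B_\Pi$ and $B'_\Pi$ have ranks $r$ and $q$. Stack the blocks vertically to form $B,B',G$. With $\tau=|\mathcal G|/m$, we have $\sum_\Pi\Pi^TC\Pi=\tau\operatorname{tr}(C)I$ for every $C$. Therefore

$$B^TB=B'^TB'=\tau I,\qquad B^TB'=B^TG=0,\qquad B'^TG=\tau\gamma I.\tag{8}$$

*Step 2: curvature of the rank constraints.* A matrix of rank at most $r$ near $B_\Pi$ has the form

$$\begin{pmatrix}I/\sqrt r+T_{11}&T_{12}\\T_{21}&\sqrt r\,T_{21}T_{12}+O(\|T_\Pi\|^3)\end{pmatrix}\Pi,\qquad\text{where }T_\Pi=\begin{pmatrix}T_{11}&T_{12}\\T_{21}&0\end{pmatrix}\Pi.$$

Let $\mathcal T$ be the linear space of stacked matrices $T=(T_\Pi)$ of this form. The matrix $G_\Pi\Pi^T$ is supported on its lower right block $G_{22}$, and $\sigma_1(G_{22})\le g/\sqrt q$. So the displacement $\Delta$ from $B$ satisfies $2\langle G,\Delta\rangle=Q(T)+O(\|T\|^3)$, where

$$Q(T)=2\sqrt r\sum_\Pi\langle G_{22},T_{21}T_{12}\rangle,\qquad|Q(T)|\le g\sqrt{r/q}\,\|T\|^2.\tag{9}$$

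We claim that $Q(T)=0$ if $T\in\mathcal T$ has the form $BK+B'K'$. The lower right block of $T_\Pi\Pi^T$ vanishes, so

$$(\cos\theta\,\mathbf e_{r+1}+\sin\theta\,\mathbf e_1)^T\,\Pi K'\Pi^T\mathbf e_{r+1}=0\quad\text{for all }\Pi .$$

Thus $\cos\theta\,K'_{jj}\pm\sin\theta\,K'_{ij}=0$ for all $i\ne j$ and both signs. Hence $K'=0$. Every $T_{21}$ then vanishes, which proves the claim.

*Step 3: a Gram matrix.* By (8), $H=[B,B']/\sqrt\tau$ has orthonormal columns. Put $P=I-HH^T$ and

$$D=\frac{\tan\alpha}{\sin\phi}(B'-\cos\phi\,B),\qquad\Gamma=\frac\gamma{\tan\alpha\,\sin\phi}\begin{pmatrix}1&\cos\phi\\\cos\phi&1\end{pmatrix}\otimes I_m.$$

The matrix $D$ has full column rank, so its pseudoinverse satisfies $D^+D=I$. For $\rho>0$ define

$$S=H\Gamma H^T+PGD^++(PGD^+)^T+\rho P .$$

We have $PD=0$, and (8) gives $\Gamma H^TD=H^TG$. Hence

$$SD=G,\qquad H^TSH=\Gamma.\tag{10}$$

By (7), the smallest eigenvalue of $\Gamma$ is $\gamma\tan(\phi/2)/\tan\alpha>\lambda_0$.

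If a quadratic form $f_1$ is positive definite on the kernel of a positive semidefinite form $f_2$, then $f_1+\rho f_2$ is positive definite for large $\rho$, by compactness of the unit sphere. Apply this twice, using the claim of Step 2 the second time. We can then fix $\rho$ such that

$$S\succ\lambda_0I,\qquad\operatorname{tr}(T^TST)>Q(T)\quad\text{for all }T\in\mathcal T\setminus\{0\}.\tag{11}$$

*Step 4: replication.* Take $N$ copies of the family of filters. Let $S_{\rm d}$ be the block diagonal part of $S$, with one block per filter. Put $J=\mathbf 1\mathbf 1^T/N$ and

$$S_N=\frac{NI-S_{\rm d}}{N-1},\qquad\Sigma=J\otimes S+(I_N-J)\otimes S_N.$$

The diagonal block of $\Sigma$ on each filter is the identity. Since $S_N\to I$ and $\lambda_0<1$, we have $\Sigma\succ\lambda_0I$ for large $N$. Define

$$X=\Sigma^{1/2},\qquad Y=X\big(\mathbf 1\otimes(B+D)\big).$$

Each filter has orthonormal columns, so $\lambda\ge\lambda_0$.

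*Step 5: local minimality.* Consider weights with $WA=\mathbf 1\otimes B$. By (10), $X^TR=\mathbf 1\otimes G$. Describe a nearby product by $T^{(1)},\dots,T^{(N)}\in\mathcal T$ as in Step 2. Let $\bar T$ be their mean and put $\tilde T^{(j)}=T^{(j)}-\bar T$. Up to third-order terms, the change in $2L$ is

$$N\big[\operatorname{tr}(\bar T^TS\bar T)-Q(\bar T)\big]+\sum_j\big[\operatorname{tr}\big((\tilde T^{(j)})^TS_N\tilde T^{(j)}\big)-Q(\tilde T^{(j)})\big].$$

The first bracket is positive definite by (11). The others are positive definite for large $N$ by (9), since $g\sqrt{r/q}<1$. So these weights form a local minimum.

Finally, use the inner product $\operatorname{tr}(C_1^TSC_2)$, which is proportional to that of the corresponding predictions. By (10), $B$ and $B'$ have equal length and make the angle $\phi$. The matrix $D$ lies in their plane on the side of $B'$, is orthogonal to $B$, and has $\tan\alpha$ times its length. So $B+D$ makes the angles $\alpha$ and $\phi-\alpha$ with $B$ and $B'$. □

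**Proof of Theorem 3.** If $\alpha+\beta\le\pi/2$, apply Lemma 3 with $\phi=\alpha+\beta$ and scale the sub-network's prediction optimally.

Otherwise, apply it with $\phi=\pi/2$ and the angle $\alpha_0$ given by $\tan\alpha_0=\cos\beta/\cos\alpha<1/\nu$. Rescale the target and the second layer so that $\|Y\|^2=\cos^2\alpha+\cos^2\beta<1$. The projections of $Y$ onto the two prediction lines then have lengths $\cos\alpha$ and $\cos\beta$. Append a sample with zero input whose label makes $\|Y\|=1$. This changes neither $\lambda$ nor the local minima, and it gives the required losses. □

## B Missing Proofs for Section 4

### B.1 Proof of Theorem 5

Fix an open neighborhood on which the given point minimizes the loss. Every point in it with the same prediction is also a local minimum. The hypothesis and $k\geq 1$ imply $k\ge\min\{d_1,d_y\}$.

*Case $A=0$.* All nearby choices of $W^{(1)}$ give local minima. Laurent & von Brecht (2018) prove that a dense linear network with a convex differentiable loss has only global local minima if its thinnest layer is the input or the output. Apply this to the later layers, with inputs $XW^{(1)}$. It gives $(XW^{(1)})^TY=0$ for all nearby $W^{(1)}$. Hence $Y$ is orthogonal to every $E_c$, and the zero prediction is globally optimal.

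*Case $A\ne0$.* Put $P_i=W^{(2)}\cdots W^{(i)}$ and $S_i=W^{(i+1)}\cdots W^{(\ell)}$, with $P_1=I$ and $S_\ell=I$. Among the points of the neighborhood with the same $W^{(1)}$ and $A$, choose one that maximizes $\sum_i\operatorname{rank}P_i$. Let $i\in\{2,\dots,\ell\}$ be largest with $\operatorname{rank}P_{i-1}=d_1$. We claim that $\operatorname{rank}S_i=d_y$.

Suppose not. Then $i<\ell$ and $\operatorname{rank}P_i<d_1$, so some vector $P_{i-1}\xi$ lies outside the column space of $P_i$. Suppose that $\mathbf z^TS_i=0$ for some $\mathbf z^T$ outside the row space of $P_i$. For small $\epsilon\ne0$, adding $\epsilon\xi\mathbf z^T$ to $W^{(i)}$ preserves $A$, raises $\operatorname{rank}P_i$ and lowers no other rank. This contradicts maximality. So the left kernel of $S_i$ lies in the row space of $P_i$, and

$$\operatorname{rank}A=\operatorname{rank}P_i+\operatorname{rank}S_i-d_i\le d_1+d_y-2-k\le0.$$

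This contradicts $A\ne0$ and proves the claim.

The linear map $W^{(i)}\mapsto P_{i-1}W^{(i)}S_i$ is therefore onto. Every small change of $A$ comes from a small change of the deep weights, so $(W^{(1)},A)$ is a local minimum. □

### B.2 Proof of Theorem 6

Sufficiency follows from Theorems 1 and 5.

For necessity, split the product at a layer of width $k$ as $A=PS$, with $P\in\mathbb R^{d_1\times k}$ and $S\in\mathbb R^{k\times d_y}$. Every pair $(P,S)$ is realized by the deep weights and depends continuously on them. It therefore suffices to find a bad local minimum in $(W^{(1)},P,S)$. Since the $U_c$ are independent, the predictions are exactly the two-layer predictions of rank at most $k$. Fix unit vectors $\mathbf u_c\in U_c$, and let $\mathbf p_c\in U_c$ denote the output of first-layer neuron $c$.

*Case 1: $k=1$.* Choose a unit vector $\mathbf z\in\sum_cU_c$ orthogonal to $U_1$ and to $\mathbf u_2,\dots,\mathbf u_{d_1}$. Put $Y=\mathbf u_1\mathbf e_1^T+2\mathbf z\mathbf e_2^T$. At the point $\mathbf p_c=\mathbf u_c$, $P=\mathbf e_1$, $S=\mathbf e_1^T$, we have $2L=4$.

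A nearby prediction is $\mathbf pS$ with $\mathbf p=\sum_cP_c\mathbf p_c$. Let $s=\|(P_2,\dots,P_{d_1})\|$. Then $|\mathbf z^T\mathbf p|\le\epsilon s$, where $\epsilon\to0$ as the neighborhood shrinks. The distance from $\mathbf p$ to $U_1$ is at least a fixed positive multiple of $s$. Hence, nearby,

$$\|Y^T\mathbf p\|^2=(\mathbf u_1^T\mathbf p)^2+4(\mathbf z^T\mathbf p)^2\le\|\mathbf p\|^2,$$

and so $2L\ge\|Y\|^2-1=4$. The prediction $2\mathbf z\mathbf e_2^T$ has $2L=1$, so this local minimum is bad.

*Case 2: $k\ge2$ and the $U_c$ are not pairwise orthogonal.* The set of predictions is closed. It contains both matrices $\hat Y_1,\hat Y_2$ from the proof of Theorem 4, since they have rank at most two. That proof applies unchanged.

*Case 3: $2\le k\le d_1+d_y-3$ and the $U_c$ are pairwise orthogonal.* Put $m=d_y$. Take a unit vector $\mathbf u'\in U_1$ orthogonal to $\mathbf u_1$, and set

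$$Y=\mathbf u_1\mathbf e_1^T+2\mathbf u'\mathbf e_m^T+3\sum_{c\ge2}\mathbf u_c\mathbf e_1^T.$$

Write $k=b+j$ with $1\le b\le d_1-1$ and $0\le j\le m-2$. Split the $k$ coordinates accordingly, so that $A=P'S'+P''S''$. Choose the base point as follows:

- $P'$ has $b$ independent columns orthogonal to $\mathbf e_1-\mathbf e_2$, the first of which is $\mathbf 1$, and $S'=\mathbf e_1\mathbf e_1^T$;
- $P''=0$, and $S''$ has the rows $\mathbf e_2^T,\dots,\mathbf e_{j+1}^T$;
- $\mathbf p_1=\mathbf u_1$, and $\mathbf p_c=3\mathbf u_c$ for $c\ge2$.

Then $A=\mathbf 1\mathbf e_1^T$ and $2L=4$.

At a nearby point, write row $c$ of $A$ as $\rho_c(\mathbf e_1+\mathbf t_c)^T$, with $\mathbf t_c\perp\mathbf e_1$ and $\rho_c$ close to $1$. The columns of $P'$ remain independent, as do the rows of $S''$ together with $\mathbf e_1^T$. So there are $\mathbf z$ close to $\mathbf e_1-\mathbf e_2$ and $\mathbf v$ close to $\mathbf e_m$ with $\mathbf z^TP'=0$, $S''\mathbf v=0$ and $v_1=0$. Thus

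$$0=\mathbf z^TA\mathbf v=\sum_cz_c\rho_c\,\mathbf t_c^T\mathbf v.$$

With $s^2=\sum_c\|\mathbf t_c\|^2$, this gives $|t_{1m}-t_{2m}|\le s/4$ in a small enough neighborhood. Hence $4t_{1m}^2\le8t_{2m}^2+s^2/2$.

Minimizing over each $\mathbf p_c\in U_c$ separately, we obtain

$$\begin{aligned}
2L&\ge\|Y\|^2-\frac{1+4t_{1m}^2}{1+\|\mathbf t_1\|^2}-\sum_{c\ge2}\frac9{1+\|\mathbf t_c\|^2}\\
&=4+\|\mathbf t_1\|^2-4t_{1m}^2+9\sum_{c\ge2}\|\mathbf t_c\|^2+O(s^4)\\
&\ge4+s^2/2+O(s^4).
\end{aligned}$$

So the base point is a local minimum. The prediction $Y-\mathbf u_1\mathbf e_1^T$ has rank two, is attainable, and has $2L=1$. Hence this local minimum is bad. □
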